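\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Every regular exponential family has a dual renewal family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a function on an open convex subset of $\R^d$ is the potential (cumulant function)
of a nondegenerate exponential family of renewal-reward processes with exponential moments if and
only if it is real analytic with positive definite Hessian. As a consequence, every regular full
exponential family has a dual, defined on the whole space of its means. The dual has the
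Kullback-Leibler divergences of the given family with exchanged arguments, and its maximum
likelihood estimator satisfies the same large deviation principle as the posterior distributions
of the given family under a prior with full support. Macci and Piccioni (2021) obtained these two
properties from the existence of a dual measure, which fails already for classical families. Our
dual experiment is a sequentially stopped sample, or a geometrically ergodic Markov chain. We show
that an i.i.d. model with both properties exists only when a dual measure does.
\end{abstract}

\section{Introduction}

A sequence $\{\phi_n\}$ of probability measures on a metric space satisfies the Large Deviation
Principle (LDP) with a lower semi-continuous rate function $I$ if
$$
\limsup_{n\to\infty}n^{-1}\log\phi_n(F)\leq-\inf_F I,\qquad
\liminf_{n\to\infty}n^{-1}\log\phi_n(O)\geq-\inf_O I
$$
for all closed sets $F$ and open sets $O$ (see Dembo and Zeitouni, 1998). In statistics the rate is
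often a Kullback-Leibler (KL) divergence $D(P||Q)=\int\log(dP/dQ)\,dP$, and the order of its
arguments distinguishes the frequentist from the Bayesian problem. For a sample from a law $p_0$ on
a finite set, the Maximum Likelihood Estimator (MLE) has rate $D(p||p_0)$ by the Sanov theorem.
Under a prior with full support the posterior distributions have rate $D(p_0||p)$, by the inverse
Sanov theorem of Ganesh and O'Connell (1999).

Macci and Piccioni (2021) extended the second result to exponential families. Let $\lambda$ be a
measure on $\R^d$ which is not concentrated on an affine hyperplane. Assume that its cumulant
generating function $\kappa(\theta)=\log\int e^{\theta\cdot x}\lambda(dx)$ has a nonempty open
domain of finiteness $\Theta_0$. The laws
$P_\theta(dx)=e^{\theta\cdot x-\kappa(\theta)}\lambda(dx)$, $\theta\in\Theta_0$, then form a
\emph{regular full exponential family}. We write $M_0=\nabla\kappa(\Theta_0)$ for its set of means,
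$\kappa^*$ for the convex conjugate of $\kappa$, and $D(\theta_0||\theta)$ for
$D(P_{\theta_0}||P_\theta)$. A prior $\nu$ and a sample mean $\bar x_n$ give the posterior
\begin{equation}\label{posterior}
\pi_n(d\theta|\bar x_n)\propto e^{n(\theta\cdot\bar x_n-\kappa(\theta))}\nu(d\theta).
\end{equation}
Suppose that $\nu$ has support $\Theta$ in $\Theta_0$ and that
$\bar x_n\to\mu_0=\nabla\kappa(\theta_0)$. Their Theorem 2.1 states that these measures satisfy the
LDP on $\Theta$ with rate function
\begin{equation}\label{MPrate}
D(\theta_0||\theta)-\min_{\theta'\in\Theta}D(\theta_0||\theta').
\end{equation}

The same authors observed that the inverse Sanov theorem for one family can be the direct Sanov
theorem for another. Suppose that $\kappa^*$ is, on $M_0$, the cumulant generating function of a
measure, called the \emph{dual measure} (see Barndorff-Nielsen, 1978, Section 9.1, and Letac,
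2022). The family that it generates has the KL divergences of $\{P_\theta\}$ with exchanged
arguments. If its MLE exists almost surely, then, expressed in the parameter $\theta$, this MLE has
the rate function $D(\theta_0||\theta)$ of the posteriors (Macci and Piccioni, 2021, Proposition
4.1 and Corollary 4.1). The existence of a dual measure is however a severe restriction. Letac
(2022, Section 3.6) showed that the bilateral exponential and the hyperbolic secant laws have none.
For the hyperbolic families, no positive multiple of $\kappa^*$ is a cumulant generating function
(Yahata, 2026a,b).

The aim of this paper is to show that the duality holds for \emph{all} regular full exponential
families, once an observation is allowed to take a random amount of time. We consider pairs
$(X,T)$, made of a reward $X\in\R^d$ and a duration $T\in\N=\{1,2,\ldots\}$, with laws of the form
$$
e^{\xi\cdot x-t\,g(\xi)}\Lambda(dx,dt),
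$$
and we observe independent copies until the total duration reaches $n$. We require $(X,T)$ to be
nondegenerate and to have exponential moments for each $\xi$. We call this a \emph{renewal
exponential family} with potential $g$. Natural exponential families are the case $T\equiv1$.

Our main result identifies the possible potentials on an open convex set: \emph{they are exactly
the real analytic functions with positive definite Hessian}. No condition at the boundary or at
infinity is needed. In particular $\kappa^*$ is always a potential, on the whole of $M_0$. The MLE
of the resulting family has rate function $D(\theta_0||\theta)$. The general rate \eqref{MPrate},
which covers curved and misspecified models, is obtained by conditioning this MLE to be close to
$\Theta$. The same construction gives a $d$-dimensional exponential family of geometrically ergodic
Markov chains, on a countable state space, with any prescribed potential of this kind. The measure
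$\Lambda$ comes from a recursion which involves choices, so it is not canonical. Its exponential
moments are not claimed to be uniform in the parameter.

The necessity of our condition is classical; see Ney and Nummelin (1987) for Markov additive
processes. The new part is the converse. For $T\equiv1$ the potentials are described by the much
stronger condition that $e^g$ is exponentially convex (see Banerjee et al., 2005). L\^e (2005)
realizes every statistical manifold by a statistical model, but her theorem prescribes the metric
and the cubic tensor only, and the model need not be a full exponential family. The closest inverse
result that we know is in the thermodynamic formalism. Kucherenko and Quas (2022) realize convex
Lipschitz functions with suitable asymptotes as pressure functions of continuous observables on a
finite alphabet. Their class includes functions with phase transitions, and so it is not the class
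of exponentially mixing systems. For H\"older observables on a finite alphabet, analyticity and
convexity are not enough (Ma and Pollicott, 2024). Our theorem is also analogous to the embedding,
due to Lempert (1982), of bounded strictly pseudoconvex domains with analytic boundary in the ball
of a Hilbert space. None of these results is used in the proof. We start from the saddlepoint
integral of Daniels (1954), and we solve a renewal equation while keeping in reserve an
exponentially small positive mass, which absorbs all the errors.

The paper is organized as follows. Section \ref{sec:main} introduces renewal exponential families
and proves the characterization of their potentials. Section \ref{sec:ldp} derives the LDP's for
the dual of a regular exponential family. Section \ref{sec:markov} gives the version for Markov
chains, in which the sample size is fixed. Section \ref{sec:iid} shows that i.i.d. models cannot
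play the same role.

\section{The main result}\label{sec:main}

Throughout this section $\Omega$ is a nonempty open convex subset of $\R^d$. For a positive measure
$\Lambda$ on $\R^d\times\N$ we set
$$
L(\xi,u)=\int e^{\xi\cdot x-ut}\Lambda(dx,dt),\qquad(\xi,u)\in\R^d\times\R.
$$

\begin{definition}\label{def:renewal}
The measure $\Lambda$ generates a renewal exponential family with potential $g:\Omega\to\R$ if
\begin{itemize}
\item[(R1)] $L(\xi,g(\xi))=1$ for every $\xi\in\Omega$;
\item[(R2)] $L$ is finite in a neighbourhood of $(\xi,g(\xi))$ for every $\xi\in\Omega$;
\item[(R3)] $\Lambda$ is not concentrated on a proper linear subspace of $\R^{d+1}$.
\end{itemize}
The family consists of the probability measures
$Q_\xi(dx,dt)=e^{\xi\cdot x-tg(\xi)}\Lambda(dx,dt)$, $\xi\in\Omega$.
\end{definition}

Condition (R2) says that, under each $Q_\xi$, the pair $(X,T)$ has a moment generating function
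which is finite near the origin. We write $\E_\xi$ for the expectation under $Q_\xi$.

\begin{theorem}\label{main}
A function $g:\Omega\to\R$ is the potential of a renewal exponential family if and only if it is
real analytic and $\nabla^2g$ is positive definite everywhere. In this case $\Lambda$ can be chosen
on $\Z^d\times\N$ with the following properties: it has finitely many atoms $(x,t)$ for each $t$;
every atom satisfies $x/t\in\nabla g(\Omega)$; the durations of the atoms have greatest common
divisor $1$.
\end{theorem}

The proof needs some notation and a lemma. Assume that $g$ is real analytic with positive definite
Hessian. Then $\nabla g$ is a diffeomorphism of $\Omega$ onto an open set $\Omega^*$, and we denote
its inverse by $m\mapsto\xi(m)$. For $m\in\Omega^*$ and $m'\in\R^d$ let
$$
g^*(m')=\sup_{\xi\in\Omega}\{\xi\cdot m'-g(\xi)\},\qquad
B(m,m')=g(\xi(m))+g^*(m')-\xi(m)\cdot m',
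$$
$$
\gamma_t(m)=(2\pi t)^{-d/2}\big(\det\nabla^2g(\xi(m))\big)^{-1/2}.
$$
The function $B$ is nonnegative, vanishes only for $m'=m$, and is continuous on
$\Omega^*\times\Omega^*$. It is convex in $m'$, and it is also convex as a function of
$\xi(m)\in\Omega$. In either variable it is therefore nondecreasing along the rays issued from its
zero. By compactness, if $K\subset int(K')$ and $K,K'$ are compact subsets of $\Omega^*$, there is
$\beta>0$ such that
\begin{equation}\label{separation}
B(m,m')\geq\beta\quad\mbox{if }m\in K,\ m'\in\R^d\setminus K',\quad
\mbox{or if }m\in\Omega^*\setminus K',\ m'\in K.
\end{equation}

An \emph{array of level} $t\in\N$ is a finitely supported function $f:\Z^d\to\R$ to which the
integer $t$ is attached. For $m\in\Omega^*$ we define its tilt and its norm by
$$
f^{(m)}(x)=f(x)e^{\xi(m)\cdot x-tg(\xi(m))},\qquad\|f\|_m=\sum_x|f^{(m)}(x)|.
$$
The level of a convolution $f*f'$ is the sum of the levels. With this convention
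$(f*f')^{(m)}=f^{(m)}*f'^{(m)}$ and $\|f*f'\|_m\leq\|f\|_m\|f'\|_m$.

If $e^g$ were the Laplace transform of a measure, the convolution powers of that measure would form
a semigroup. The lemma provides a positive substitute, with exponentially small errors.

\begin{lemma}\label{powers}
For each $t\in\N$ there is an array $a_t$ of level $t$, supported by at most $t^{d+1}$ points of
$t\Omega^*$, such that
\begin{equation}\label{chernoff}
0\leq a_t(x)\leq e^{-tg^*(x/t)},\quad\mbox{that is}\quad0\leq a_t^{(m)}(x)\leq e^{-tB(m,x/t)}.
\end{equation}
These arrays can be chosen so that, for each compact $K\subset\Omega^*$, there is $c>0$ for which
the following statements hold for all sufficiently large $s$ and $t$, simultaneously for all
$m\in K$ and $x\in\Z^d$.
\begin{itemize}
\item[a.] $a_t(x)\geq\frac12\gamma_t(x/t)e^{-tg^*(x/t)}$ if $x/t\in K$.
\item[b.] $a_t^{(m)}(x)\leq2\gamma_t(m)$.
\item[c.] $\big|\,\|a_t\|_m-1\big|\leq e^{-ct}$.
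\item[d.] $\big|(a_s*a_t-a_{s+t})^{(m)}(x)\big|\leq4e^{-c\min(s,t)}$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $g$ extends holomorphically to a neighbourhood of $\Omega$ in $\mathbb{C}^d$. By
Taylor's formula there is a continuous function $\rho:\Omega\to(0,1)$ such that the extension is
defined at $\xi+iy$ for $|y|\leq\rho(\xi)$, and
\begin{equation}\label{ridge}
\mathrm{Re}\,g(\xi+iy)\leq g(\xi)-\tfrac14\,y\cdot\nabla^2g(\xi)y,\qquad|y|\leq\rho(\xi).
\end{equation}
For $x\in\Z^d\cap t\Omega^*$ and $\xi=\xi(x/t)$ define
$$
\tilde a_t(x)=(2\pi)^{-d}\int_{|y|\leq\rho(\xi)}e^{tg(\xi+iy)-x\cdot(\xi+iy)}dy.
$$
This number is real, by the symmetry $y\mapsto-y$, and
$$
\tilde a_t(x)e^{tg^*(x/t)}=(2\pi)^{-d}\int_{|y|\leq\rho(\xi)}
e^{t[g(\xi+iy)-g(\xi)-iy\cdot\nabla g(\xi)]}dy.
$$
By \eqref{ridge} the right hand side has modulus at most $1$. After the substitution
$y=v/\sqrt t$, with the domination given by \eqref{ridge}, it is seen to equal
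$(1+o(1))\gamma_t(x/t)$, uniformly for $x/t$ in compact subsets of $\Omega^*$.

Take increasing compact sets $H_t\subset\Omega^*$, empty for small $t$, which eventually contain
any given compact subset of $\Omega^*$. Let them grow so slowly that $\Z^d\cap tH_t$ has at most
$t^{d+1}$ points and $\tilde a_t>0$ on this set. Put $a_t=\tilde a_t$ on $\Z^d\cap tH_t$ and
$a_t=0$ elsewhere. Then \eqref{chernoff} and statement a. hold. For statement b., fix a small
$\eta_0>0$. If $|x/t-m|\leq\eta_0$, the bound follows from the asymptotics above and the continuity
of $\det\nabla^2g$. Otherwise $B(m,x/t)$ is bounded away from zero, and \eqref{chernoff} suffices.

For statements c. and d. we compute the Fourier series of $a_t^{(m)}$. Below $C,c_1,c_2,c_3$ are
positive constants which do not depend on $t$, $x$ or $m\in K$. Choose $\eta>0$ such that the
closed $\eta$-neighbourhood $V$ of $\xi(K)$ lies in $\Omega$, and let $\rho_0=\min_V\rho$. Let
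$\chi:\R^d\to[0,1]$ be smooth, equal to $1$ for $|y|\leq\rho_0/2$ and supported in $|y|<\rho_0$. By
\eqref{ridge},
\begin{equation}\label{gap}
\mathrm{Re}\,g(\zeta+iy)\leq g(\zeta)-c_1,\qquad\zeta\in V,\quad\rho_0/2\leq|y|\leq\rho(\zeta).
\end{equation}
For $x\in\Z^d$ put $h(\zeta)=tg(\zeta)-x\cdot\zeta$ and
$$
\Psi(x,\zeta)=(2\pi)^{-d}\int\chi(y)e^{tg(\zeta+iy)-x\cdot(\zeta+iy)}dy,\qquad\zeta\in V.
$$
Then $|\Psi(x,\zeta)|\leq e^{h(\zeta)}$. By the Cauchy-Riemann equations and an integration by
parts, $\nabla_\zeta\Psi$ is given by the same integral with $i\nabla\chi$ in place of $\chi$.
Hence \eqref{gap} gives $|\nabla_\zeta\Psi(x,\zeta)|\leq Ce^{h(\zeta)-c_1t}$.

Fix $m\in K$, let $\xi=\xi(m)$, and let $\zeta_x$ minimize $h$ on the closed ball with centre $\xi$
and radius $\eta$. By convexity $h\leq h(\xi)$ on the segment from $\xi$ to $\zeta_x$, so that
$$
|\Psi(x,\xi)-\Psi(x,\zeta_x)|\leq Ce^{h(\xi)-c_1t}.
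$$
If $\zeta_x$ is interior to the ball, then $x/t=\nabla g(\zeta_x)\in\nabla g(V)$, and
$\nabla g(V)\subset H_t$ for large $t$. The integrands defining $a_t(x)$ and $\Psi(x,\zeta_x)$
then differ only where \eqref{gap} applies, so
$|a_t(x)-\Psi(x,\zeta_x)|\leq e^{h(\xi)-c_1t}$. If $\zeta_x$ is on the boundary of the ball, the
strong convexity of $g$ on the ball gives $h(\zeta_x)\leq h(\xi)-c_2t$. In this case both
$|\Psi(x,\zeta_x)|$ and $a_t(x)$ are at most $e^{h(\zeta_x)}$, the latter by \eqref{chernoff}. We
have shown that, for large $t$,
\begin{equation}\label{coefficient}
\big|a_t^{(m)}(x)-e^{-h(\xi)}\Psi(x,\xi)\big|\leq Ce^{-c_3t}\qquad\mbox{for all }x\in\Z^d.
\end{equation}

The numbers $e^{-h(\xi)}\Psi(x,\xi)$ are the Fourier coefficients of
$\chi(y)e^{t(g(\xi+iy)-g(\xi))}$ on $[-\pi,\pi]^d$. Integrating by parts $2d+2$ times, we bound
them by $Ct^{2d+2}(1+|x|)^{-2d-2}$. Outside the support of $a_t$ we can take the geometric mean of
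this bound and \eqref{coefficient}, which is $Ct^{d+1}e^{-c_3t/2}(1+|x|)^{-d-1}$. On the support of
$a_t$, which has at most $t^{d+1}$ points, we use \eqref{coefficient}. Thus the sum over $x$ of the
left hand side of \eqref{coefficient} is exponentially small. By \eqref{gap} we may also replace
$\chi$ with an indicator function. So, for some $c>0$ and all large $t$,
$$
\Big|\sum_xa_t^{(m)}(x)e^{ix\cdot y}-\mathbf{1}_{\{|y|\leq\rho_0\}}e^{t(g(\xi+iy)-g(\xi))}\Big|
\leq e^{-ct},\qquad y\in[-\pi,\pi]^d.
$$
Statement c. is the case $y=0$. The function subtracted here is the $t$-th power of a function of
modulus at most $1$. Hence the Fourier series of $(a_s*a_t-a_{s+t})^{(m)}$ is bounded by
$4e^{-c\min(s,t)}$, and so are its coefficients. This is statement d.
\end{proof}

\paragraph{Proof of Theorem \ref{main}.}
\emph{Step 1: necessity.} Assume (R1) and (R2). The function $L$ is analytic in the interior of its
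domain, it is strictly decreasing in $u$ where finite, and
$\partial_uL(\xi,g(\xi))=-\E_\xi T<0$. By the implicit function theorem $g$ is analytic.
Differentiating (R1) twice gives
\begin{equation}\label{moments}
\nabla g(\xi)=\frac{\E_\xi X}{\E_\xi T},\qquad
v\cdot\nabla^2g(\xi)v=\frac{\E_\xi\big[(v\cdot(X-T\nabla g(\xi)))^2\big]}{\E_\xi T}.
\end{equation}
Since $T\geq1$, these formulas show that $\nabla^2g(\xi)$ is positive definite if and only if (R3)
holds. This proves necessity. It also shows that, for sufficiency, only (R1) and (R2) have to be
checked.

\medskip\noindent
\emph{Step 2: the construction.} Let $K_0=\emptyset$, and let $K_1,K_2,\ldots$ be compact sets with
nonempty interiors and union $\Omega^*$, such that $K_k\subset int(K_{k+1})$. Let $\beta_k$ be the
constant in \eqref{separation} for the pair $K_k,K_{k+1}$, and let $c_k$ be the constant in Lemma
\ref{powers} for $K_k$. Fix a continuous function $\delta:\Omega^*\to(0,\infty)$ such that
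\begin{equation}\label{delta}
\delta\leq\tfrac18\min(\beta_k,c_k)\quad\mbox{on }K_k\setminus K_{k-1},\qquad k\geq1.
\end{equation}
The durations will be $t_n=2^n-1$, and the mass kept in reserve at level $t_n$ will be
$$
w_n(x)=\exp\{-t_n[g^*(x/t_n)+\delta(x/t_n)]\},\qquad x\in t_n\Omega^*.
$$
Let $3\leq n_1<n_2<\cdots$ be integers, to be chosen in Step 4, and set $k(n)=k$ for
$n_k\leq n<n_{k+1}$ and $k(n)=0$ for $n<n_1$. Define recursively three arrays of level $t_n$:
\begin{equation}\label{recursion}
b_n=a_{t_n}-\sum_{j<n}f_j*a_{t_n-t_j},\qquad
f_n=(b_n-w_n)^+\,\mathbf{1}_{t_nK_{k(n)}},\qquad r_n=b_n-f_n.
\end{equation}
The measure $\Lambda$ gives mass $f_n(x)$ to the point $(x,t_n)$.

\medskip\noindent
\emph{Step 3: two estimates which do not depend on the choice of the $n_k$.} Since all $f_j$ and
$a_t$ are nonnegative, $0\leq f_n\leq a_{t_n}$. By \eqref{chernoff}, $\|a_t\|_m\leq t^{d+1}$ for
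every $m\in\Omega^*$. For $n\geq2$ the array $r_n$ is therefore a sum of $n+1\leq t_n$ arrays,
each having at most $t_n^{2d+2}$ nonzero entries and norm at most $t_n^{2d+2}$. So $r_n$ has at
most $t_n^{2d+3}$ nonzero entries, and $|r_n(x)|\leq t_n^{2d+3}e^{t_ng(\xi)-\xi\cdot x}$ for every
$\xi\in\Omega$. Taking the infimum over $\xi$ we obtain
\begin{equation}\label{crude}
|r_n^{(m)}(x)|\leq t_n^{2d+3}e^{-t_nB(m,x/t_n)},\qquad m\in\Omega^*,\quad x\in\Z^d.
\end{equation}
Next put $s_n=t_n-t_{n-1}$. From \eqref{recursion},
$$
b_n-r_{n-1}*a_{s_n}=(a_{t_n}-a_{t_{n-1}}*a_{s_n})
-\sum_{j<n-1}f_j*(a_{t_n-t_j}-a_{t_{n-1}-t_j}*a_{s_n}).
$$
All the arrays $a_t$ which occur here have $t\geq t_n/4$. By Lemma \ref{powers}.d, for each $l$ and
all $n$ larger than a number depending only on $l$,
\begin{equation}\label{onestep}
\big|(b_n-r_{n-1}*a_{s_n})^{(m)}(x)\big|\leq4t_n^{d+2}e^{-c_lt_n/4},\qquad m\in K_l,\quad x\in\Z^d.
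\end{equation}

\medskip\noindent
\emph{Step 4: the reserve is never exhausted.} We claim that the $n_k$ can be chosen so that, for
all $n\geq n_1$,
\begin{equation}\label{claim}
b_n(x)>w_n(x)\qquad\mbox{whenever }x/t_n\in K_{k(n)+3}.
\end{equation}
This implies that $r_n\geq w_n$ on $t_nK_{k(n)+3}$, with equality on $t_nK_{k(n)}$. The first
requirement on $n_k$ is
\begin{equation}\label{slow}
t_j^{d+1}e^{-\beta_kt_j}\leq2^{-j-d-3}\qquad\mbox{for all }j\geq n_k.
\end{equation}
We prove \eqref{claim} by induction on $n$. Write $k=k(n)$ and $m=x/t_n$, so that \eqref{claim}
reads $b_n^{(m)}(x)>e^{-t_n\delta(m)}$. In the rest of this step ``$n$ large'' means larger than a
number which depends only on $k$, and not on the sequence $n_1,n_2,\ldots$. The second requirement
on $n_k$ is that it exceeds this number.

Suppose first that $m\in K_{k+3}\setminus K_{k+1}$. For $n_1\leq j<n$ the array $f_j$ is supported
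by $t_jK_{k(j)}$, while $m\notin K_{k(j)+1}$. By \eqref{chernoff}, \eqref{separation} and
\eqref{slow} we get $\|f_j\|_m\leq2^{-j-d-3}$. Since $t_n-t_j\geq t_n/2$, Lemma \ref{powers}.b
gives, for $n$ large,
$$
\sum_{j<n}(f_j*a_{t_n-t_j})^{(m)}(x)\leq2^{1+d/2}\gamma_{t_n}(m)\sum_{j<n}\|f_j\|_m
\leq\tfrac14\gamma_{t_n}(m).
$$
By Lemma \ref{powers}.a it follows that
$b_n^{(m)}(x)\geq\frac14\gamma_{t_n}(m)>e^{-t_n\delta(m)}$ for $n$ large. When $n=n_1$ all the
earlier $f_j$ vanish, so the same argument applies to every $m\in K_{k+3}$. This starts the
induction.

Suppose now that $n>n_1$ and $m\in K_{k+1}$, and let $l\leq k+1$ be such that
$m\in K_l\setminus K_{l-1}$. Since $k(n-1)\geq k-1$, the induction hypothesis gives
$r_{n-1}\geq w_{n-1}>0$ on $t_{n-1}K_{l+1}$. Consider the sum
$$
(r_{n-1}*a_{s_n})^{(m)}(x)=\sum_{x'}r_{n-1}^{(m)}(x')\,a_{s_n}^{(m)}(x-x').
$$
By \eqref{crude} and \eqref{separation}, the terms with $x'\notin t_{n-1}K_{l+1}$ contribute at
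most $t_n^{3d+4}e^{-\beta_lt_n/4}$ in absolute value. All the other terms are nonnegative. Among
them we keep only one, with $x'$ a lattice point nearest to $t_{n-1}m$. Both $m'=x'/t_{n-1}$ and
$m''=(x-x')/s_n$ are within $O(1/t_n)$ of $m$, so they belong to $K_{l+1}$ for $n$ large. By Lemma
\ref{powers}.a this term is at least
$$
e^{-t_{n-1}[\delta(m')+B(m,m')]}\cdot\tfrac12\gamma_{s_n}(m'')e^{-s_nB(m,m'')}
\geq e^{-t_n\delta(m)/2-o(t_n)},
$$
uniformly in $m\in K_{k+1}$. Here we used $t_{n-1}\leq t_n/2$ and the continuity of $\delta$ and
$B$. Together with \eqref{onestep} and \eqref{delta} this gives
$$
b_n^{(m)}(x)\geq e^{-t_n\delta(m)/2-o(t_n)}-5t_n^{3d+4}e^{-2t_n\delta(m)}.
$$
Since $\delta$ is bounded away from zero on $K_{k+1}$, the right hand side exceeds
$e^{-t_n\delta(m)}$ for $n$ large. The claim is proved.

\medskip\noindent
\emph{Step 5: conclusion.} Fix $l$, let $m\in K_l$, and take $n$ with $k(n)\geq l+1$. On
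$t_nK_{l+1}$ we have $r_n=w_n$, hence $0\leq r_n^{(m)}(x)\leq e^{-t_n\delta(x/t_n)}$. Outside this
set $|r_n^{(m)}(x)|\leq t_n^{2d+3}e^{-\beta_lt_n}$. As $r_n$ has at most $t_n^{2d+3}$ nonzero
entries, $\|r_n\|_m$ is exponentially small in $t_n$, uniformly in $m\in K_l$. The support of $f_n$
has at most $t_n^{d+1}$ points, and $f_n\leq b_n$ on it. Since $a_{s_n}^{(m)}\leq1$,
\eqref{onestep} gives
$$
\|f_n\|_m\leq t_n^{d+1}\big(\|r_{n-1}\|_m+4t_n^{d+2}e^{-c_lt_n/4}\big)\leq e^{-\varepsilon_lt_n}
$$
for some $\varepsilon_l>0$, all $m\in K_l$ and all sufficiently large $n$. Therefore
$$
L(\xi(m),u)=\sum_n\|f_n\|_m\,e^{t_n(g(\xi(m))-u)}
$$
is finite for $m\in K_l$ and $u>g(\xi(m))-\varepsilon_l$. As $l$ is arbitrary, (R2) holds.

Tilting \eqref{recursion} and summing over $x$ we find
$$
\sum_xr_n^{(m)}(x)=\|a_{t_n}\|_m-\sum_{j<n}\|f_j\|_m\|a_{t_n-t_j}\|_m-\|f_n\|_m.
$$
The left hand side tends to $0$. By Lemma \ref{powers}.c and $t_n-t_j\geq t_n/2$, the right hand
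side tends to $1-\sum_j\|f_j\|_m=1-L(\xi(m),g(\xi(m)))$. This proves (R1). Finally $f_n$ is
finitely supported in $t_n\Omega^*$, it is nonzero for all large $n$ by \eqref{claim}, and $t_n$
and $t_{n+1}=2t_n+1$ are coprime. \hfill$\Box$

\medskip
The condition in Theorem \ref{main} is preserved by convex conjugation, which gives the following
consequence.

\begin{corollary}\label{closed}
If $g$ is the potential of a renewal exponential family on $\Omega$ and
$\Omega^*=\nabla g(\Omega)$ is convex, then $g^*$ is the potential of a renewal exponential family
on $\Omega^*$.
\end{corollary}
\begin{proof}
On $\Omega^*$ the gradient of $g^*$ is the inverse of the analytic diffeomorphism $\nabla g$. So
$g^*$ is analytic there, with Hessian $(\nabla^2g(\xi(m)))^{-1}$.
\end{proof}

\section{Large deviation principles for the dual family}\label{sec:ldp}

Let $\{P_\theta,\theta\in\Theta_0\}$ be a regular full exponential family. We use the following
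standard facts (Barndorff-Nielsen, 1978, Chapters 7 to 9). The function $\kappa$ is analytic with
positive definite Hessian on $\Theta_0$, the set $M_0$ is open and convex, and
$\nabla\kappa^*:M_0\to\Theta_0$ is the inverse of $\nabla\kappa$. From now on $\theta$ and $\mu$
with the same subscript or superscript are always related by $\mu=\nabla\kappa(\theta)$. For fixed
$\theta_0$ the function
\begin{equation}\label{J}
J(\theta)=D(\theta_0||\theta)=\kappa(\theta)+\kappa^*(\mu_0)-\mu_0\cdot\theta
\end{equation}
has compact sub-level sets in $\Theta_0$.

Theorem \ref{main}, applied to $g=\kappa^*$ on $\Omega=M_0$, provides a renewal exponential family
$$
Q_\mu(x,t)=e^{\mu\cdot x-t\kappa^*(\mu)}\Lambda(x,t),\qquad\mu\in M_0,
$$
with $X/T\in\Theta_0$ and finitely many atoms for each $t$. We call it a \emph{dual renewal
family} of $\{P_\theta\}$. Let $(X_i,T_i)$ be i.i.d. with law $Q_\mu$; we keep the symbol $Q_\mu$
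for the law of the whole sequence. Define
$$
\sigma_n=\min\{j:T_1+\cdots+T_j\geq n\},\qquad\tau_n=\sum_{i\leq\sigma_n}T_i,\qquad
\hat\theta_n=\frac1{\tau_n}\sum_{i\leq\sigma_n}X_i.
$$
Notice that $\sigma_n\leq n\leq\tau_n$, and that $\hat\theta_n\in\Theta_0$ by convexity. The
experiment of size $n$ consists in observing the first $\sigma_n$ pairs. We denote their joint law
by $Q_\mu^{[n]}$.

\begin{theorem}\label{duality}
Let $\{Q_\mu\}$ be a dual renewal family of a regular full exponential family, and let
$\theta_0\in\Theta_0$. Then the following statements hold.
\begin{itemize}
\item[a.] The unique MLE of $\mu$ is $\nabla\kappa(\hat\theta_n)$. Under $Q_{\mu_0}$ the laws of
$\hat\theta_n$ satisfy the LDP on $\Theta_0$ with rate function $D(\theta_0||\theta)$.
\item[b.] $D(Q_\mu^{[n]}||Q_{\mu_0}^{[n]})=\E_\mu[\tau_n]\,D(\theta_0||\theta)$, and
$\E_\mu[\tau_n]/n\to1$.
\item[c.] For each possible value $t$ of $\tau_n$ there is a finitely supported prior $\nu_{n,t}$
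on $\Theta_0$, not depending on $\mu_0$, with the following property. Under $Q_{\mu_0}$, the law of
$\hat\theta_n$ given $\tau_n=t$ is exactly the posterior $\pi_t(\cdot|\mu_0)$ in
\eqref{posterior} for this prior.
\item[d.] For any prior with full support on $M_0$, $Q_{\mu_0}$-almost surely the posterior
distributions of $\mu$ in the dual experiment satisfy the LDP on $M_0$ with rate function
$\mu\mapsto D(\theta||\theta_0)$.
\end{itemize}
\end{theorem}

The rate in statement a. is that of the inverse Sanov theorem for $\{P_\theta\}$. The rate in
statement d. is the Cram\'er rate, restricted to $M_0$, of the sample mean under $P_{\theta_0}$.
So the duality exchanges the frequentist and the Bayesian rate functions.

\begin{proof}
The probability of a stopped sample is
\begin{equation}\label{likelihood}
\exp\{\tau_n(\mu\cdot\hat\theta_n-\kappa^*(\mu))\}\prod_{i\leq\sigma_n}\Lambda(x_i,t_i),
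\end{equation}
which is maximal exactly when $\nabla\kappa^*(\mu)=\hat\theta_n$. Consider the affine functions
$$
\varphi_\mu(z)=(\mu-\mu_0)\cdot z-\kappa^*(\mu)+\kappa^*(\mu_0).
$$
By \eqref{J} we have $\varphi_\mu\leq J$ on $\Theta_0$, with equality at $\theta$. By
\eqref{likelihood},
\begin{equation}\label{ratio}
dQ_\mu^{[n]}/dQ_{\mu_0}^{[n]}=e^{\tau_n\varphi_\mu(\hat\theta_n)}.
\end{equation}

Let $0<a'<a$. The compact set $\{J=a\}$ is covered by finitely many half-spaces
$\{\varphi_\mu>a'\}$. They also cover $\{J\geq a\}$, because the segment from $\theta_0$ to any
point of this set meets $\{J=a\}$, and $\varphi_\mu(\theta_0)\leq0$. By \eqref{ratio},
$\tau_n\geq n$ and Markov's inequality, $\hat\theta_n$ falls in each of these half-spaces with
$Q_{\mu_0}$-probability at most $e^{-na'}$. Letting $a'\uparrow a$ we obtain
\begin{equation}\label{upper}
\limsup_{n\to\infty}n^{-1}\log Q_{\mu_0}(J(\hat\theta_n)\geq a)\leq-a,
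\end{equation}
which implies the upper bound in statement a.

Under $Q_\mu$ the vectors $X_i-T_i\theta$ are centred, by \eqref{moments}, and square integrable.
Since $\sigma_n\leq n\leq\tau_n$, optional stopping gives
$\E_\mu|\hat\theta_n-\theta|^2\leq n^{-1}\E_\mu|X-T\theta|^2$. Moreover, by the strong law of large
numbers, $\hat\theta_n\to\theta$ and $\tau_n/n\to1$ almost surely. Thus $n^{-1}$ times the
logarithm of \eqref{ratio} tends to $J(\theta)$ under $Q_\mu$. A change of measure now gives
\begin{equation}\label{lower}
\liminf_{n\to\infty}n^{-1}\log Q_{\mu_0}(|\hat\theta_n-\theta|\leq\varepsilon_n)\geq-J(\theta)
\qquad\mbox{whenever }\sqrt n\,\varepsilon_n\to\infty.
\end{equation}
This implies the lower bound in statement a.

The logarithm of \eqref{ratio} is the sum of the first $\sigma_n$ variables
$T_i\varphi_\mu(X_i/T_i)$. Under $Q_\mu$ their mean is $\E_\mu[T]\,J(\theta)$. Statement b. follows
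from Wald's identity and the elementary renewal theorem.

By \eqref{likelihood},
$Q_{\mu_0}(\hat\theta_n=\theta,\tau_n=t)=C_{n,t}(\theta)e^{t(\mu_0\cdot\theta-\kappa^*(\mu_0))}$,
where $C_{n,t}$ is finitely supported and does not depend on $\mu_0$. Statement c. holds with
$\nu_{n,t}(\theta)$ proportional to $C_{n,t}(\theta)e^{t\kappa(\theta)}$.

For statement d. we follow the argument of Macci and Piccioni (2021, Section 2). If $\omega$ is the
prior, the posterior probability of a nonempty Borel set $A\subset M_0$ is $G_n(A)/G_n(M_0)$, where
$$
G_n(A)=\int_Ae^{\tau_n(\mu\cdot\hat\theta_n-\kappa^*(\mu))}\omega(d\mu).
$$
The function $\kappa_A(z)=\sup_{\mu\in A}\{\mu\cdot z-\kappa^*(\mu)\}$ is convex and bounded above
by $\kappa$, so it is continuous on $\Theta_0$. On the almost sure event where
$\hat\theta_n\to\theta_0$ and $\tau_n/n\to1$, we get
$\limsup_nn^{-1}\log G_n(A)\leq\kappa_A(\theta_0)$. If $A$ is open, integrating over small balls
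contained in $A$ gives the matching lower bound. Since $\kappa_{M_0}(\theta_0)=\kappa(\theta_0)$,
the LDP holds with rate $\kappa(\theta_0)+\kappa^*(\mu)-\mu\cdot\theta_0=D(\theta||\theta_0)$.
\end{proof}

Restricting the prior to a subfamily corresponds, on the dual side, to conditioning. The subfamily
may be curved, and it need not contain $\theta_0$.

\begin{corollary}\label{subfamily}
In the setting of Theorem \ref{duality}, let $\Theta$ be a nonempty relatively closed subset of
$\Theta_0$, and let $\varepsilon_n\to0$ with $\sqrt n\,\varepsilon_n\to\infty$. Under $Q_{\mu_0}$,
the laws of $\hat\theta_n$ given $\mathrm{dist}(\hat\theta_n,\Theta)\leq\varepsilon_n$ satisfy the
LDP on $\Theta_0$. The rate function is \eqref{MPrate} on $\Theta$, and $+\infty$ outside $\Theta$.
\end{corollary}
\begin{proof}
Let $\Theta^\varepsilon$ be the set of points of $\Theta_0$ at distance at most $\varepsilon$ from
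$\Theta$. If $F$ is relatively closed, the compactness of the sub-level sets of $J$ gives
$\inf_{F\cap\Theta^\varepsilon}J\to\inf_{F\cap\Theta}J$ as $\varepsilon\downarrow0$. So, by
\eqref{upper},
$$
\limsup_{n\to\infty}n^{-1}\log Q_{\mu_0}(\hat\theta_n\in F\cap\Theta^{\varepsilon_n})
\leq-\inf_{F\cap\Theta}J.
$$
For an open set $O$ the corresponding lower bound follows from \eqref{lower}, applied at the points
of $O\cap\Theta$. The choice $F=O=\Theta_0$ gives the rate $\min_\Theta J$ of the conditioning
event, which in particular has positive probability for large $n$.
\end{proof}

\begin{example}\rm
The hyperbolic secant law $\lambda(dx)=dx/(2\cosh(\pi x/2))$ has
$$
\kappa(\theta)=-\log\cos\theta,\quad|\theta|<\pi/2,\qquad
\kappa^*(\mu)=\mu\arctan\mu-\tfrac12\log(1+\mu^2),\quad\mu\in\R.
$$
No positive multiple of $\kappa^*$ is a cumulant generating function (Yahata, 2026a). Nevertheless
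there are nonnegative weights on $\Z\times\N$ such that
$$
\sum_{x,t}\Lambda(x,t)\,(1+\mu^2)^{t/2}e^{\mu(x-t\arctan\mu)}=1\qquad\mbox{for all }\mu\in\R,
$$
and for each $\mu$ the terms form a law with exponential tails. The MLE of $\mu$ is
$\tan\hat\theta_n$. When $\mu_0=\tan\theta_0$, the statistic $\hat\theta_n$ has rate function
$$
\log\frac{\cos\theta_0}{\cos\theta}-(\theta-\theta_0)\tan\theta_0,
$$
which is the rate function of the posteriors of the hyperbolic secant family under any prior with
full support.
\end{example}

\section{Dual families of Markov chains}\label{sec:markov}

An exponential family of Markov chains (Nagaoka, 2005; Hayashi and Watanabe, 2016) is a family of
transition matrices
\begin{equation}\label{markov}
\Pi_\xi(y,y')=W(y,y')\,e^{\xi\cdot Z(y')-g(\xi)}\,\frac{h_\xi(y')}{h_\xi(y)},\qquad\xi\in\Omega,
\end{equation}
where $W$ is a nonnegative matrix, $Z$ takes values in $\R^d$ and $h_\xi>0$. These authors work with
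finite state spaces; we allow countable ones. Along an excursion from a fixed state the factors
$h_\xi$ cancel. So, if the chains are recurrent, the sum $X$ of $Z$ over an excursion and the
length $T$ of the excursion have laws of the form $Q_\xi$. If (R2) and (R3) hold for them, $g$ is
analytic with positive definite Hessian. The next result is the converse.

\begin{theorem}\label{chains}
Let $g$ be real analytic with positive definite Hessian on an open convex set $\Omega\subset\R^d$.
There are a family \eqref{markov} on a countable state space and an initial state such that the
corresponding chains $\{Y_i\}$ have the following properties.
\begin{itemize}
\item[a.] Each $\Pi_\xi$ is irreducible, aperiodic and geometrically ergodic.
\item[b.] Let $\bar Z_n=n^{-1}\sum_{i=1}^nZ(Y_i)$. For all $\xi_0,\xi\in\Omega$, as $n\to\infty$,
$$
\log\E_{\xi_0}e^{n(\xi-\xi_0)\cdot\bar Z_n}=n(g(\xi)-g(\xi_0))+O(1).
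$$
\item[c.] If $g=\kappa^*$ on $M_0$ for a regular full exponential family, then under $\Pi_{\mu_0}$
the laws of $\bar Z_n$ satisfy the LDP on $\Theta_0$ with rate function $D(\theta_0||\theta)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\Lambda$ from Theorem \ref{main}. We use the residual lifetime chain, with each reward spread
evenly over its duration. The states are the triples $(x,t,j)$, where $(x,t)$ is an atom of
$\Lambda$ and $0\leq j<t$. Set
$$
Z(x,t,j)=x/t,\qquad h_\xi(x,t,j)=e^{j(\xi\cdot x/t-g(\xi))}.
$$
The nonzero entries of $W$ are $W((x,t,j),(x,t,j-1))=1$ for $j>0$, and
$W((x,t,0),(x',t',t'-1))=\Lambda(x',t')$. In \eqref{markov} these two transitions get probabilities
$1$ and $Q_\xi(x',t')$, so $\Pi_\xi$ is stochastic. It is irreducible, and it is aperiodic because
the durations have greatest common divisor $1$. The set $A$ of states with $j=0$ is an atom of the
chain, and its return time $T$ has an exponential moment. This implies geometric ergodicity (Meyn
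and Tweedie, 2009, Theorem 15.0.1), so statement a. holds.

Start the chain from a state in $A$. A change of measure gives
$$
e^{-n(g(\xi)-g(\xi_0))}\,\E_{\xi_0}e^{n(\xi-\xi_0)\cdot\bar Z_n}
=\E_\xi\frac{h_{\xi_0}(Y_n)}{h_\xi(Y_n)}.
$$
The right hand side is at least the probability that $Y_n\in A$ under $\Pi_\xi$, which tends to
$1/\E_\xi T$ by the renewal theorem. The probability that $Y_n=(x,t,j)$ is at most $Q_\xi(x,t)$,
and at this state $h_{\xi_0}/h_\xi=(Q_{\xi_0}(x,t)/Q_\xi(x,t))^{j/t}$. So the right hand side is at
most
$$
\sum_{x,t}\sum_{j=0}^{t-1}Q_\xi(x,t)^{1-j/t}Q_{\xi_0}(x,t)^{j/t}\leq\E_\xi T+\E_{\xi_0}T.
$$
This proves statement b.

For $g=\kappa^*$, statement b. shows that $\E_{\mu_0}e^{n\varphi_\mu(\bar Z_n)}$ is bounded in $n$.
The upper bound in statement c. then follows by the covering argument which gave \eqref{upper}. On
the event $\{Y_n\in A\}$ we have $\tau_n=n$ and $\bar Z_n=\hat\theta_n$, and the likelihood ratio
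is $e^{n\varphi_\mu(\bar Z_n)}$. Under $\Pi_\mu$, for each $\varepsilon>0$, the event
$\{Y_n\in A,\ |\bar Z_n-\theta|<\varepsilon\}$ has probability tending to $1/\E_\mu T>0$. A change
of measure gives the lower bound.
\end{proof}

The proof also solves an inverse problem for rate functions.

\begin{corollary}\label{rates}
Let $J$ be a real analytic function on an open convex set $U\subset\R^d$, with positive definite
Hessian, compact sub-level sets and minimum $0$. Then there are a geometrically ergodic Markov
chain on a countable set and a $U$-valued function of its state whose sample means satisfy the LDP
on $U$ with rate function $J$.
\end{corollary}
\begin{proof}
Extended by $+\infty$ outside $U$, the function $J$ is lower semi-continuous and convex. Its domain
is open, and it is smooth and strictly convex there. So it is of Legendre type, and $\nabla J(U)$
is open and convex (Rockafellar, 1970, Theorems 26.1 and 26.5). The proof of Theorem \ref{chains}.c
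now applies with $\kappa=J$, $\Theta_0=U$ and $\mu_0=0$, since it never uses the measure $\lambda$.
\end{proof}

\begin{example}\rm
By the theorem of Marcinkiewicz, no polynomial of degree larger than $2$ is the cumulant generating
function of a probability measure. By Theorem \ref{chains} there is nevertheless a geometrically
ergodic chain such that
$$
\log\E\,e^{\xi(Z(Y_1)+\cdots+Z(Y_n))}=n(\xi^2+\xi^4)+O(1)\qquad\mbox{for each }\xi\in\R.
$$
\end{example}

\section{Obstructions to duality under i.i.d. sampling}\label{sec:iid}

We conclude by showing that, in general, Theorem \ref{duality} has no counterpart for i.i.d.
samples of fixed size. Given a regular full exponential family, we say that probability measures
$\{R_\mu,\mu\in M_0\}$ on an arbitrary measurable space \emph{have exchanged divergences} if
\begin{equation}\label{exchanged}
D(R_\mu||R_{\mu'})=D(\theta'||\theta)\qquad\mbox{for all }\theta,\theta'\in\Theta_0.
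\end{equation}
The first proposition rests on the link between optimal rates and exponential convexity, which goes
back to Kester and Kallenberg (1986).

\begin{proposition}\label{rigid}
Assume \eqref{exchanged}. Suppose that there are $\Theta_0$-valued statistics $U_n$ of $n$ i.i.d.
observations such that, for every $\theta_0$, their laws under $R_{\mu_0}$ satisfy the LDP with
rate function $D(\theta_0||\cdot)$. Then $\lambda$ has a dual measure.
\end{proposition}
\begin{proof}
By \eqref{exchanged} the measures $R_\mu$ are equivalent. Let $q_\mu$ be their densities with
respect to one of them, say $R_*$. Fix $\mu_0,\mu_1\in M_0$ and $\alpha\in(0,1)$, and let $R$ be
the probability measure with density $e^{c}q_{\mu_0}^{1-\alpha}q_{\mu_1}^\alpha$, where $c$ is the
normalizing constant. Under $R$ the variable $\log(q_{\mu_1}/q_{\mu_0})$ has exponential moments,
so $D(R||R_{\mu_i})<\infty$ for $i=0,1$. For every $R'$ such that both $D(R'||R_{\mu_i})$ are
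finite,
\begin{equation}\label{variational}
(1-\alpha)D(R'||R_{\mu_0})+\alpha D(R'||R_{\mu_1})=D(R'||R)+c.
\end{equation}
By the law of large numbers and a change of measure, any events $E_n$ with
$\limsup_nR^{\otimes n}(E_n)>0$ satisfy
$$
\limsup_{n\to\infty}n^{-1}\log R_{\mu_i}^{\otimes n}(E_n)\geq-D(R||R_{\mu_i}),\qquad i=0,1.
$$
We compare this with the upper bound of the LDP. First, with $R^{\otimes n}$-probability tending to
$1$, the statistic $U_n$ lies in the compact set $\{D(\theta_0||\cdot)\leq D(R||R_{\mu_0})+1\}$.
Hence there is a point $\theta$ such that $\limsup_nR^{\otimes n}(U_n\in O)>0$ for every
neighbourhood $O$ of $\theta$. Letting $O$ shrink to $\theta$, the same comparison gives
$$
D(R_\mu||R_{\mu_i})=D(\theta_i||\theta)\leq D(R||R_{\mu_i}),\qquad i=0,1.
$$
Applying \eqref{variational} to $R'=R_\mu$ and to $R'=R$, we get $D(R_\mu||R)\leq0$, so $R=R_\mu$.

By \eqref{variational} again, $\theta$ minimizes
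$(1-\alpha)D(\theta_0||\cdot)+\alpha D(\theta_1||\cdot)$, and the minimum is $c$. By \eqref{J} this
means that
$$
\mu=(1-\alpha)\mu_0+\alpha\mu_1,\qquad
c=(1-\alpha)\kappa^*(\mu_0)+\alpha\kappa^*(\mu_1)-\kappa^*(\mu).
$$
Thus $\mu\mapsto\log q_\mu+\kappa^*(\mu)$ is an affine map from $M_0$ to the space of measurable
functions modulo null sets. Write it as $\mu\cdot Y+H$. The image of $e^HR_*$ under $Y$ has
cumulant generating function $\kappa^*$ on $M_0$.
\end{proof}

Even if the LDP is not required, the identity \eqref{exchanged} cannot in general be achieved on
the whole of $M_0$ by a curved exponential family.

\begin{proposition}\label{nocurved}
There is a regular full exponential family on the nonnegative integers, with $\Theta_0=\R$, which
has the following property. No family satisfying \eqref{exchanged} can be formed from the members
of a finite-dimensional natural exponential family whose parameters are interior to the natural
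parameter space.
\end{proposition}
\begin{proof}
Let $d=1$ and $\Theta_0=\R$, and put $G(\theta)=D(\theta||0)$. We first show that the existence of
such a family $\{R_\mu\}$ implies
\begin{equation}\label{variance}
\kappa''(\theta)\leq e^{C(1+G(\theta))}\qquad\mbox{for all }\theta\in\R,
\end{equation}
where $C$ denotes constants not depending on $\theta$. We may assume that the ambient exponential
family is not concentrated on a hyperplane. Let $\psi$ be its cumulant generating function and
$\eta(\mu)$ the natural parameter of $R_\mu$. With $\mu_0=\kappa'(0)$, we may take $R_{\mu_0}$ as
the generating measure and centre it. Then $\eta(\mu_0)=0$, $\psi(0)=0$, $\nabla\psi(0)=0$, and
$\psi(\eta(\mu))=D(R_{\mu_0}||R_\mu)=G(\theta)$.

By strict convexity $|\eta|\leq C(1+\psi(\eta))$. Choose $r$ such that the restriction of
$R_{\mu_0}$ to $\{|y|\leq r\}$ is not concentrated on a hyperplane. For interior $\eta$,
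$$
v\cdot\nabla^2\psi(\eta)v\geq e^{-r|\eta|-\psi(\eta)}\min_{a\in\R}
\int_{|y|\leq r}(v\cdot y-a)^2R_{\mu_0}(dy)\geq e^{-C(1+\psi(\eta))}|v|^2.
$$
Let $\mu_1=\kappa'(1)$. The difference $D(R_{\mu_1}||R_\mu)-D(R_{\mu_0}||R_\mu)$ is an affine
function of $\eta(\mu)$, and by \eqref{exchanged} it equals $\kappa(1)-\kappa(0)-\mu$. Hence
$|\mu-\mu'|\leq C|\eta(\mu)-\eta(\mu')|$. Integrating the Hessian of $\psi$ along the segment from
$\eta(\mu)$ to $\eta(\mu')$, we obtain
$$
D(\theta'||\theta)=D(R_\mu||R_{\mu'})\geq e^{-C(1+\max(G(\theta),G(\theta')))}|\mu-\mu'|^2.
$$
As $\theta'\to\theta$ the left hand side is asymptotic to $|\mu-\mu'|^2/(2\kappa''(\theta))$, and
\eqref{variance} follows.

We now construct $\lambda=\sum_{j\geq0}p_j\delta_{x_j}$ which violates \eqref{variance}. Let
$x_0=0$ and $p_0=1$. For $j\geq1$ put $S_j=\sum_{i<j}p_ie^{jx_i}\geq1$, choose an integer $x_j$
such that
$$
x_j\geq e^{j^2(x_{j-1}+3)},\qquad S_je^{-x_j}\leq2^{-j},
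$$
and set $p_j=S_je^{-jx_j}/x_j$. For $\theta\leq j-1$ we have $x_jp_je^{\theta x_j}\leq2^{-j}$, so
$\kappa$ is finite on $\R$. At $\theta=j$ these bounds give
$$
S_j\leq e^{\kappa(j)}\leq3S_j,\qquad\kappa'(j)\leq x_{j-1}+2\leq x_j/2.
$$
The law $P_j$ gives mass at least $1/(3x_j)$ to $x_j$, so $\kappa''(j)\geq x_j/12$. On the other
hand $1+G(j)\leq1+j\kappa'(j)\leq j(x_{j-1}+3)$. Therefore $\kappa''(j)\geq e^{j(1+G(j))}/12$ for
all $j\geq1$, which contradicts \eqref{variance}.
\end{proof}

\end{document}
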